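# On Role Logic Beyond Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuncak and Rinard proved the decidability of $RL^2$, a variable-free fragment of role logic over unary and binary predicates. We extend their theorem to *nested role logic* (NRL), which has counting and predicates of every arity. A typing condition governs how arguments may be selected, compared and swapped. NRL contains $RL^2$, fluted logic with counting, and ordered logic with swap, equality and counting. We prove that its satisfiability problem, with infinite models allowed, is decidable and Tower-complete.

We also determine which cardinality quantifiers can be added. Fix finitely many, to be used positively and not inside one another. Satisfiability over countable structures is then decidable if and only if each quantifier is a closed subset of $(\mathbb N\cup\{\infty\})^k$ and one can decide whether it meets a given product of intervals. Addition, multiplication and exponentiation of cardinalities all qualify. The results do not extend to finite satisfiability, which is undecidable for NRL.

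## 1 Introduction

**Role logic.** Role logic [1] describes relational structures without naming variables. Quantifiers push objects onto a stack, and predicates read their arguments from it. The main theorem of [1] states that the fragment $RL^2$ is as expressive as two-variable logic with counting, $C^2$, and hence decidable [2]. This fragment has no predicates of arity three or more, and its quantifiers compare cardinalities only with constants.

**Counting with more variables.** Fluted logic, in which every atom reads a top segment of the stack, is decidable with counting. This remains so when its two-variable subformulas are unrestricted [3], but longer argument lists cannot be permuted. The adjacent fragment allows them to be reversed [4], and with counting it is undecidable at four variables [5]. Ordered logic, in which atoms read the whole stack, is decidable with equality or with a swap of the last two arguments [6]. To our knowledge, its decidability with both was open, even without counting.

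**Nested role logic.** We give each predicate a *scheme*, which lists the groups of arguments that may be passed to smaller formulas. Groups that end in the same argument must be nested. Inverse and equality are available on the last two arguments whenever the scheme treats them alike.

The resulting logic can multiply cardinalities, so the linear arithmetic used for $C^2$ no longer describes it. We use a weaker property: counts that are much larger than all the remaining counts can be made infinite. The central step shows that this property passes from the degrees in a coloured graph to the numbers of its vertices. That step can be repeated at every arity.

**Contributions.**

1. We define NRL (Section 3) and prove that its satisfiability problem is Tower-complete (Theorem 2).
2. We characterize the cardinality quantifiers whose positive, unnested use preserves decidability over countable structures (Theorem 3). The decidability half appears to be new even for two variables.
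3. We deduce that ordered logic with swap, equality and counting is decidable, and we show that our version of it admits no further selection of arguments (Section 5.3).

Throughout, structures are nonempty and countable, that is, finite or countably infinite. NRL does not include transitive closure.

## 2 Example

We extend the client-server example of [1]. Each server now keeps its own links between its clients: $next(s,c,c')$ says that $c'$ follows $c$ at server $s$. Each link uses one port $p$ of its target, recorded by $via(s,c,c',p)$. We write $F@13$ for $F$ applied to the first and third objects in scope.

$$
\begin{aligned}
&\forall\forall\forall\,(next\Rightarrow clients@12\wedge clients@13\wedge\neg \mathsf{ID})\\
&\forall\forall\,(\mathsf{card}^{\le1}next\ \wedge\ \mathsf{card}^{\le1}\widetilde{next})\\
&\forall\forall\forall\,(next\Rightarrow \mathsf{card}^{=1}(via\wedge port@34))\\
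&\forall\ \mathsf{Exp}(clients,port)
\end{aligned}
$$

The first line says that links join distinct clients of the server. The second says that, at each server, a client has at most one successor and at most one predecessor. The third assigns the ports. In the fourth, $\mathsf{Exp}=\{(m,k):m\le 2^k\}$, so a server with $k$ ports has at most $2^k$ clients.

By Theorem 3, we can decide whether such a specification entails a given NRL sentence.

## 3 A Recipe for Nested Role Logic

We first define schemes, then formulas, and finally cardinality quantifiers. Let $[n]=\{1,\dots,n\}$ and $\mathbb N_\infty=\mathbb N\cup\{\infty\}$.

### 3.1 Schemes

A *scheme* of arity $n\ge0$ is a family $H$ of subsets of $[n]$, called *faces*, such that:

- **(S1)** $\emptyset$, $[n]$ and all singletons are faces.
- **(S2)** Removing the largest element of a nonempty face gives a face.
- **(S3)** Faces with the same largest element are comparable under inclusion.

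For a face $E$, the faces contained in $E$, renumbered in increasing order, form a scheme $H|E$. For $n\ge1$ we put $H^-=H|[n-1]$. We call $H$ *symmetric* if $n\ge2$ and the transposition $\sigma$ of $n-1$ and $n$ maps faces to faces.

There is one scheme of each arity up to two, and the binary scheme is symmetric. Here are further examples.

- $\mathrm{Int}_n$ consists of the intervals in $[n]$, including $\emptyset$.
- $\mathrm{Pre}_n$ consists of $\emptyset$ and the sets $[j]\cup\{i\}$ with $0\le j<i\le n$. It is symmetric for all $n\ge2$.
- In Section 2, $next$ has scheme $\mathrm{Pre}_3$. The scheme of $via$ is of neither kind: its faces with at least two elements are $12,13,123,34,1234$.

**Lemma 1.** *If $H$ is symmetric, no proper face contains both $n-1$ and $n$. Hence $\sigma$ is increasing on every proper face $E$, and $H|E=H|\sigma E$.*

*Proof.* The set $\sigma[n-1]=[n]\setminus\{n-1\}$ is a face. By (S3), a face containing $n-1$ and $n$ must include it, and so equals $[n]$. ∎

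### 3.2 Formulas

Every relation symbol and every subformula carries a scheme, written $F:H$. A formula of arity $n$ denotes a set of $n$-tuples. A *sentence* is a formula of arity zero.

| Formula | Condition | Scheme | Meaning |
|---|---|---|---|
| $r$ | $r$ has scheme $H$ | $H$ | the relation $r$ |
| $\top,\ \neg F,\ F\wedge G$ | $F,G:H$ | $H$ | Boolean operations |
| $F@E$ | $E\in H$ and $F:H\vert E$ | $H$ | $F$ holds of the subtuple $\bar a\vert E$ |
| $\mathsf{ID}$ | $H$ symmetric | $H$ | the last two entries are equal |
| $\widetilde F$ | $F:H$, $H$ symmetric | $H$ | $F$ holds after swapping the last two entries |
| $\mathsf{card}^{\ge k}F$ | $F:H$ | $H^-$ | $F(\bar ab)$ for at least $k$ objects $b$ |

These are the formulas of NRL. The other connectives, $\exists$, $\forall$, $\mathsf{card}^{\le k}$ and $\mathsf{card}^{=k}$ are the usual abbreviations. On a symmetric scheme, the prime operator of [1] is
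$$F'=(\exists(\mathsf{ID}\wedge F))@[n-1].$$

Position $i$ corresponds to the de Bruijn index $n+1-i$. Selection and swap are thus abstractions applied to lists of indices, and NRL is a first-order fragment of role logic.

### 3.3 Cardinality Quantifiers

A *cardinality quantifier* is a set $Q\subseteq\mathbb N_\infty^k$. If $F_1,\dots,F_k$ have the same scheme $H$, then $Q(F_1,\dots,F_k)$ has scheme $H^-$. It holds of $\bar a$ when
$$\big(|\{b:F_1(\bar ab)\}|,\dots,|\{b:F_k(\bar ab)\}|\big)\in Q.$$

The logic $\mathrm{NRL}(\mathcal Q)$ adds these formulas for $Q\in\mathcal Q$. Each occurrence must lie under an even number of negations, and its arguments must be NRL formulas. To allow negative occurrences of $Q$, one puts its complement in $\mathcal Q$.

We call $Q$ *closed* if for every $u\notin Q$ there is an $N$ such that no vector of $Q$ agrees with the finite entries of $u$ and is at least $N$ in the other entries. This is closedness in the usual compact topology on $\mathbb N_\infty^k$.

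A *box* is a product of intervals $[a_i,b_i]$ with $a_i,b_i\in\mathbb N_\infty$. The *box problem* of $Q$ asks whether $Q$ meets a given box.

The following quantifiers are closed and have decidable box problems:

- the relations $=$ and $\le$;
- the graphs of addition and multiplication, with $0\cdot\infty=0$;
- the graph of any computable, nondecreasing, unbounded function, extended by $\infty\mapsto\infty$.

The relation $\ne$ and the property "finite" are not closed.

## 4 Nested Role Logic and Its Decidability

**Theorem 2.** *Satisfiability of NRL sentences is decidable and Tower-complete. For every fixed bound on the arity of schemes, it is elementary.*

**Theorem 3.** *Let $\mathcal Q$ be a finite set of cardinality quantifiers. Satisfiability of $\mathrm{NRL}(\mathcal Q)$ sentences over countable structures is decidable if and only if every $Q\in\mathcal Q$ is closed and has a decidable box problem.*

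Section 4.1 restates the condition of Theorem 3 in a quantitative form, called tameness. Section 4.2 proves that degree constraints on graphs preserve tameness. Sections 4.3 and 4.4 use this to remove the schemes of a sentence one at a time. Section 4.5 proves that the condition is necessary.

### 4.1 Tame Sets

Let $T$ be a set of $d\ge1$ coordinates. For $v\in\mathbb N_\infty^T$, let $v^{\uparrow t}$ be the result of replacing every entry greater than $t$ by $\infty$.

Let $g:\mathbb N\to\mathbb N$ be nondecreasing, with $g(t)>t$. A number $t$ is a *gap* of $v$ if $v$ has no entry in $(t,g(t)]$. We call $g$ a *modulus* of $S\subseteq\mathbb N_\infty^T$ if $v^{\uparrow t}\in S$ whenever $v\in S$ and $t$ is a gap of $v$. Any larger nondecreasing function is then also a modulus.

A set is *tame* if it has decidable membership and a computable modulus. Algorithms receive and return a tame set as this pair of programs.

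Write $h=g^d$ for the $d$-fold iterate of $g$. The $d+1$ intervals $(g^i(t),g^{i+1}(t)]$, for $0\le i\le d$, are disjoint. Therefore

$$\text{for every } t, \text{ every vector has a gap in } [t,h(t)]. \tag{1}$$

**Lemma 4.** *Boxes are tame, and emptiness of tame sets is decidable. Tame sets are effectively closed under:*

1. *finite unions and intersections;*
2. *preimages under maps $v\mapsto Mv+c$, where $M$ and $c$ have entries in $\{0,1\}$;*
3. *images under merging maps $p_*$, where $p:T\to T'$ and $(p_*v)(j)=\sum_{p(i)=j}v(i)$.*

*Proof.* If $N$ bounds the finite endpoints of a box, then $t+N+1$ is a modulus. By (1), a nonempty tame set contains a vector whose finite entries are at most $h(0)$. This decides emptiness.

For item 1, take the maximum of the moduli.

For item 2, let $v$ have $d$ entries, none in $(t,g(dt+1)]$. Then $dt+1$ is a gap of $Mv+c$, and
$$Mv^{\uparrow t}+c=(Mv+c)^{\uparrow(dt+1)}.$$
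So $g(dt+1)$ is a modulus of the preimage.

For item 3, suppose that $v\in S$ and that $u=p_*v$ has no entry in $(t,d\,h(t)]$. Choose a gap $s\in[t,h(t)]$ of $v$. An entry of $u$ exceeds $t$ exactly when one of its summands exceeds $s$. Hence $u^{\uparrow t}=p_*(v^{\uparrow s})$, and $d\,h(t)$ is a modulus of the image. In particular, a member of the image with finite entries at most $t$ has a preimage in $S$ with finite entries at most $h(t)$. This decides membership. ∎

**Lemma 5.** *A set is tame if and only if it is closed and has a decidable box problem.*

*Proof.* Let $S$ be tame. Lemma 4 decides its box problem. If $u\notin S$ has finite entries at most $t$, then $N=g(t)+1$ witnesses closedness at $u$.

Conversely, membership is a special case of the box problem. Given $t$, consider the finitely many $u\notin S$ whose finite entries are at most $t$. For each of them, use the box problem to search for an $N$ as in the definition of closedness. Choose $g(t)$ larger than all these numbers, than $t$, and than the earlier values of $g$. ∎

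### 4.2 From Degrees to Numbers of Vertices

Fix a finite nonempty set $L$ of *labels* and a set $T$ of $d\ge1$ *colours* with an involution $\tau\mapsto\bar\tau$. For every $\ell\in L$, fix a set $S_\ell\subseteq\mathbb N_\infty^T$.

A *graph* is a countable set $V$ with a label $\ell(u)$ for each vertex and a colour $\chi(u,u')$ for each ordered pair of distinct vertices, such that $\chi(u',u)=\overline{\chi(u,u')}$. The vector $\deg u$ counts the pairs $(u,u')$ of each colour.

The graph is a *solution* if $\deg u\in S_{\ell(u)}$ for all $u$. Its *census* is the vector in $\mathbb N_\infty^L$ that counts the vertices of each label.

**Proposition 6.** *If all $S_\ell$ are tame, then the set of censuses of solutions is tame, effectively.*

We prove this using finite descriptions of solutions. A *core* consists of:

- disjoint finite sets $X,Y,Z$, with union $W$;
- a label $\ell(w)$ and a *target* $v_w\in S_{\ell(w)}$ for each $w\in W$;
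- a colouring $\chi$, as in a graph, of those pairs in $W$ that meet $X$;
- a partition of $X$ into *classes*.

Let $\delta_w$ count the coloured pairs $(w,w')$ of each colour. For a class $C$, put $I_C=\{\chi(x,z):x\in C,\ z\in Z\}$. We require:

- **(C1)** For $x\in C$, the entry $v_x(\tau)$ is $\infty$ if $\tau\in I_C$, and is $\delta_x(\tau)$ otherwise.
- **(C2)** For $u\in Y\cup Z$, we have $\delta_u\le v_u$. Write $\rho_u=v_u-\delta_u$.
- **(C3)** If $\rho_u(\tau)>0$ for some $u\in Y\cup Z$, then $\rho_z(\bar\tau)>0$ for some $z\in Z$.
- **(C4)** For all $u,u'\in Y\cup Z$, possibly equal, some $\tau$ has $\rho_u(\tau)=\rho_{u'}(\bar\tau)=\infty$.

The census of a core is $\infty$ at the labels that occur in $Z$. At the other labels it counts the elements of $X\cup Y$.

**Lemma 7.** *The census of a core is the census of a solution.*

*Proof.* Let $\Pi$ be the group of permutations of $X$ that preserve each class. Take the vertex set $X\cup U$, where
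$$U=Y\cup(Z\times\Pi\times\mathbb N).$$
A copy $(z,\pi,i)$ inherits the label, the target and the vector $\rho$ of $z$. Keep the given colours within $X\cup Y$, and put $\chi(x,(z,\pi,i))=\chi(\pi x,z)$.

The colours from $x\in C$ to the copies are exactly those in $I_C$, and each occurs infinitely often. Hence $\deg x=v_x$ by (C1). Every copy of $z$ has degree $\delta_z$ towards $X$. It remains to colour the pairs in $U$ so that each $u$ has degree $\rho_u$ within $U$.

List the following tasks in a sequence in which each occurs infinitely often, and perform them in order.

- *For distinct $u,u'\in U$:* if the pair is uncoloured, give it a colour supplied by (C4).
- *For $u\in U$ and $\tau\in T$:* if $u$ has fewer than $\rho_u(\tau)$ pairs of colour $\tau$ within $U$, take $z$ from (C3). Choose a copy $u'\ne u$ of $z$ that lies in no coloured pair within $U$, and put $\chi(u,u')=\tau$.

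Such a copy exists because only finitely many pairs in $U$ are coloured at any stage. No step exceeds a finite entry of any $\rho_u$. In the limit, all pairs are coloured and all entries are attained. ∎

**Lemma 8.** *From a computable common modulus $g$ of the sets $S_\ell$, one can compute a nondecreasing function $G$, with $G(t)>t$, that has the following property. If the census $c$ of a solution has no entry in $(t,G(t)]$, then $c^{\uparrow t}$ is the census of a core in which $|W|$ and all finite target entries are at most $G(t)$.*

*Proof.* Put $h=g^d$ and $D=2^{2^d}$. For a number $s$, define
$$a=(|L|+2d)s,\qquad b=d\,h(a),\qquad k=a+2^d(2b+2).$$
Let $f(s)$ be the result of applying the map $n\mapsto n+kd\,h(n)$ to $k$ a total of $dD+1$ times. The function $f$ is nondecreasing, and $f(s)>s$. Put
$$G(t)=f^{d+1}(t)+|L|+2d+dD.$$

Let $V$ be a solution with census $c$ as in the statement. Call a label *small* if its entry in $c$ is at most $t$, and *large* otherwise.

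*Step 1: rare colours.* Let $\mu_\tau\in\mathbb N_\infty$ be the supremum of the sizes of matchings formed by pairs of colour $\tau$. Thus $\mu_\tau=\mu_{\bar\tau}$. As in (1), choose $s\in[t,f^d(t)]$ such that no $\mu_\tau$ lies in $(s,f(s)]$. This fixes $a$, $b$ and $k$.

Call $\tau$ *rare* if $\mu_\tau\le s$. Let $X_0$ consist of all vertices with small labels, together with the vertices of one maximum matching for each rare colour. Then $|X_0|\le a$, and every pair of rare colour meets $X_0$.

*Step 2: the set $X$.* For each $u\notin X_0$, choose a gap $s_u\in[a,h(a)]$ of $\deg u$. Put
$$J_u=\{\tau:(\deg u)(\tau)>s_u\}.$$
A rare colour occurs at most $a$ times at $u$, so $J_u$ contains no rare colour. At most $b$ pairs $(u,u')$ have a colour outside $J_u$.

Group the vertices outside $X_0$ by their sets $J_u$. Let $X$ be the union of $X_0$ and all groups with fewer than $2b+2$ members. Then $|X|\le k$. For $u\notin X$, define
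$$v_u=(\deg u)^{\uparrow s_u}\in S_{\ell(u)}.$$
Its infinite entries are those in $J_u$. We claim that

$$\text{for all }u,u'\notin X\text{ there is }\tau\in J_u\text{ with }\bar\tau\in J_{u'}. \tag{2}$$

Choose sets $B$ and $B'$ of $2b+2$ vertices from the groups of $u$ and $u'$, respectively. There are at least $(2b+2)(2b+1)$ pairs $(w,w')\in B\times B'$ with $w\ne w'$. At most $2b(2b+2)$ of them have $\chi(w,w')\notin J_u$ or $\chi(w',w)\notin J_{u'}$. Any remaining pair proves (2).

*Step 3: the vertices that can be copied.* For $x\in X$, let $\Gamma(x)$ be the family of sets $\{\tau:(\deg x)(\tau)>e\}$, where $e$ ranges over the gaps of $\deg x$. This family is a chain. Raising $\deg x$ to $\infty$ on any one of its members gives a vector in $S_{\ell(x)}$.

Put two vertices of $X$ in the same class when they have the same family, and write $\Gamma(C)$ for the family of class $C$. There are at most $D$ classes.

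We define sets $Z_0\supseteq Z_1\supseteq\cdots$ with finite complements, starting from $Z_0=V\setminus X$. Given $Z_j$, put
$$n_j=|V\setminus Z_j|,\qquad I_C^j=\{\chi(x,z):x\in C,\ z\in Z_j\}.$$

Let $x\in C$. The entries of $\deg x$ outside $I_C^j$ are at most $n_j$. A gap of $\deg x$ in $[n_j,h(n_j)]$ therefore yields a member of $\Gamma(C)$ contained in $I_C^j$. Let $K_C^j$ be the largest member of $\Gamma(C)$ contained in $I_C^j$. It follows that, for every $x\in C$, the entries of $\deg x$ outside $K_C^j$ are at most $h(n_j)$. Define
$$Z_{j+1}=\{z\in Z_j:\chi(x,z)\in K_C^j\text{ for all classes }C\text{ and all }x\in C\}.$$
Then
$$n_{j+1}\le n_j+kd\,h(n_j),\qquad I_C^{j+1}\subseteq K_C^j\subseteq I_C^j.$$

Since $\sum_C|I_C^0|\le dD$, some $j\le dD$ has $I_C^{j+1}=I_C^j$ for all $C$. Fix such a $j$, and put
$$Z^*=Z_{j+1},\qquad Y=V\setminus(X\cup Z^*).$$
Then $|X\cup Y|\le f(s)$. The set of colours from $C$ to $Z^*$ is exactly $K_C^j$, which belongs to $\Gamma(C)$. For $x\in C$, let $v_x$ be $\deg x$ raised to $\infty$ on $K_C^j$. Thus $v_x\in S_{\ell(x)}$.

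*Step 4: the core.* Choose $Z\subseteq Z^*$ consisting of:

- one vertex of each large label;
- both ends of one pair of each colour that is not rare;
- for each class $C$ and each $\tau\in K_C^j$, one vertex $z$ with $\chi(x,z)=\tau$ for some $x\in C$.

The first two choices are possible because the relevant label counts and matching numbers exceed $f(s)\ge|X\cup Y|$. We have $|Z|\le|L|+2d+dD$. Labels and colours are inherited from $V$.

Now $I_C=K_C^j$. A pair from $x\in C$ with a colour outside $I_C$ ends in $X\cup Y$, which gives (C1). Condition (C2) follows from $\delta_u\le\deg u\le v_u$, and (C4) follows from (2).

For (C3), a rare colour $\tau$ has $v_u(\tau)=(\deg u)(\tau)=\delta_u(\tau)$, so $\rho_u(\tau)=0$. If $\tau$ is not rare, some $z\in Z$ has a pair of colour $\bar\tau$ that ends outside $X$, so $\rho_z(\bar\tau)>0$.

All vertices with small labels lie in $X$, and every large label occurs in $Z$. The census is therefore $c^{\uparrow t}$. Finally, $|W|\le G(t)$, and the finite target entries are at most $\max(f(s),h(a))\le G(t)$. ∎

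*Proof of Proposition 6.* By Lemmas 7 and 8, $G$ is a modulus of the set of censuses. Let $c$ have finite entries at most $t$, so that $c=c^{\uparrow t}$. By the same lemmas, $c$ is a census of a solution exactly when it is the census of a core within the bound $G(t)$. Up to renaming there are finitely many candidates, and each can be checked using the membership tests for the sets $S_\ell$. ∎

### 4.3 From Sentences to Rules

Fix a finite signature. The *atoms* of a scheme $H$ are the formulas $r@E$ with $r:H|E$, together with $\widetilde r@E$ and $\mathsf{ID}@E$ when $H|E$ is symmetric. Selections compose, and by Lemma 1 a swap permutes the atoms. Thus every quantifier-free formula is equivalent to a Boolean combination of atoms.

A *rule of scheme $H$* is a sentence
$$\forall\cdots\forall\,\big(\alpha\Rightarrow S(F_1,\dots,F_k)\big),$$
where $S$ is tame and the formulas $\alpha:H^-$ and $F_i:H$ are quantifier-free. With $S=\{0\}$, a rule can assert that a quantifier-free formula holds of all tuples.

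Let $\mathcal H$ be a finite set of schemes that contains the unary scheme and is closed under restriction to faces. A *system over $\mathcal H$* is a finite set of rules such that all its rules and symbols have schemes in $\mathcal H$.

**Lemma 9.** *If all members of $\mathcal Q$ are tame, every $\mathrm{NRL}(\mathcal Q)$ sentence can be effectively converted into an equisatisfiable system.*

*Proof.* Replace each occurrence of $Q(F_1,\dots,F_k)$ by a fresh symbol $p$, and assert $p\Rightarrow Q(F_1,\dots,F_k)$ for all tuples. All NRL constructs other than negation are monotone, and the occurrence is positive. Satisfiability is therefore preserved.

Next, working outwards, replace each $\mathsf{card}^{\ge k}F$ by a fresh symbol $p$. Add two rules, saying that the count is at least $k$ where $p$ holds and less than $k$ elsewhere.

The original sentence has now become a Boolean combination of nullary symbols. A rule of unary scheme asserts it, since domains are nonempty. For $\mathcal H$, take the unary scheme and the schemes in the sentence, with all their restrictions. ∎

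An *$H$-type* is a truth assignment to the atoms of $H$. The *row* $\mathrm{row}_H(\bar a)$ counts, for each $H$-type, the objects $b$ for which $\bar ab$ has that type.

All types in a row agree on $\alpha(\bar a)$. A rule thus says that each row either vanishes on the types that make $\alpha$ true, or is mapped into $S$ by a fixed 0/1 matrix. By Lemma 4, we can compute a single tame set $S_H$ such that the rules of scheme $H$ together say

$$\mathrm{row}_H(\bar a)\in S_H\quad\text{for all }\bar a. \tag{3}$$

### 4.4 Removing a Scheme

**Lemma 10.** *Let $H\in\mathcal H$ have maximal arity $n\ge2$. A system over $\mathcal H$ can be effectively converted into an equisatisfiable system over $\mathcal H\setminus\{H\}$.*

*Proof.* Call the symbols of scheme $H$ the *top symbols*. By maximality, they occur only in rules of scheme $H$. Fix a domain $A$ and an interpretation of the other symbols. We express, by rules of smaller arity, that the top symbols can be interpreted so as to satisfy (3). Put $P=H^-$.

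*Case 1: $H$ is symmetric.* Fix $\bar a\in A^{n-2}$. By Lemma 1, the $H$-type of $\bar abc$ is determined by:

- the $P$-types $\pi$ of $\bar ab$ and $\pi'$ of $\bar ac$;
- the sets $R$ and $R'$ of top symbols true of $\bar abc$ and of $\bar acb$;
- whether $b=c$.

Take as colours all quadruples $(\pi,R,R',\pi')$, with reversal as the involution. They describe the case $b\ne c$. Take as labels all pairs $(\pi,R)$, which describe the case $b=c$. Every colour and every label determines an $H$-type, if we read atoms on faces inside $[n-2]$ from $\pi$.

Let $S_{(\pi,R)}$ consist of the vectors $v$ satisfying two conditions:

1. $v$ vanishes on the colours that do not begin with $\pi$.
2. The vector of $H$-types induced by $v$, with one added for the type of the label $(\pi,R)$, belongs to $S_H$.

These sets do not depend on $\bar a$, and they are tame by Lemma 4.

An interpretation of the top symbols on the tuples $\bar abc$ defines a graph on $A$. It satisfies (3) at all $\bar ab$ exactly when this graph is a solution. Conversely, take a solution on $A$ in which the label of each $b$ begins with the $P$-type of $\bar ab$. By condition 1, applied at both ends of each pair, it arises from such an interpretation.

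Let $S'$ be the image of the set of censuses under the merging $(\pi,R)\mapsto\pi$. It is tame by Proposition 6 and Lemma 4. Countable sets with the same size in $\mathbb N_\infty$ are in bijection. Hence a suitable solution on $A$ exists exactly when
$$\mathrm{row}_P(\bar a)\in S'.$$
Different choices of $\bar a$ involve disjoint sets of tuples $\bar abc$. We may therefore replace (3) by this condition, which is a rule of scheme $P$.

*Case 2: $H$ is not symmetric.* By (S1) and (S3), there is a largest proper face $E$ containing $n$. Put $K=H|E$ and $E^-=E\setminus\{n\}$. Every proper face lies inside $[n-1]$ or inside $E$. So, for $\bar a\in A^{n-1}$, the $H$-type of $\bar ab$ is determined by:

- the $P$-type $\pi$ of $\bar a$;
- the $K$-type $\kappa$ of $(\bar a|E^-)b$;
- the set $R$ of top symbols true of $\bar ab$.

Again we read shared atoms from $\pi$. For each $\pi$, consider the vectors indexed by pairs $(\kappa,R)$ whose induced vector of $H$-types lies in $S_H$. Let $S_\pi$ be the image of this set under the merging $(\kappa,R)\mapsto\kappa$. It is tame by Lemma 4.

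The sets $R$ can be chosen independently for all tuples. Hence (3) can be satisfied exactly when, for all $\pi$,

$$\mathrm{row}_K(\bar a|E^-)\in S_\pi\quad\text{whenever }\bar a\text{ has type }\pi. \tag{4}$$

By (S2), $E^-$ is a face of $P$, and $P|E^-=K^-$. For each $\pi$, introduce a fresh symbol $q_\pi:K^-$ and two rules, in which types refer to the old signature:

- If $\bar a$ has type $\pi$, then $q_\pi(\bar a|E^-)$. This is a rule of scheme $P$.
- If $q_\pi(\bar c)$, then $\mathrm{row}_K(\bar c)\in S_\pi$. This is a rule of scheme $K$.

These rules imply (4). Conversely, if (4) holds, they are satisfied by making $q_\pi(\bar c)$ true exactly when $\mathrm{row}_K(\bar c)\in S_\pi$. ∎

*Proof of sufficiency in Theorem 3.* Apply Lemmas 5 and 9. Then apply Lemma 10 until only the nullary scheme and the unary scheme $H$ remain. The final system is satisfiable exactly when $S_H$ contains a nonzero vector whose occurring types agree on the nullary symbols. Such vectors form a finite union of boxes, so Lemma 4 decides the question. ∎

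*Proof of Theorem 2.* Decidability is the case $\mathcal Q=\emptyset$. To bound the time, say that a tame set has *cost $e$* if:

- its dimension is at most $e$;
- $(t+2)^e$ is a modulus;
- vectors with finite entries at most $t$ can be tested in time $2^{(t+2)^e}$.

The sets produced in Section 4.3 have elementary cost in the length of the sentence.

Each operation of Lemma 4 and Proposition 6 returns a set whose cost is elementary in the dimensions and in the number and cost of its operands. Indeed, the new modulus is built from the old one by elementarily many sums, products and compositions. Their number does not depend on $t$, so the modulus remains polynomial in $t$, with elementary degree. Up to factors depending only on the dimensions, the new membership test examines a number of candidates that is exponential in a polynomial of the new modulus. It calls the old tests only on vectors whose finite entries are bounded by that modulus.

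One application of Lemma 10 nests these operations to a fixed depth and adds at most exponentially many symbols. The total time is therefore bounded by a tower of exponentials of height $O(|\mathcal H|)$ in the length of the sentence.

By (S3), a scheme of arity $n$ has $O(n^2)$ faces. Thus $|\mathcal H|$ is polynomial in the input, and the problem is in Tower [7]. If the arity is bounded, $|\mathcal H|$ is bounded by a constant and the time is elementary.

Satisfiability of fluted logic is Tower-hard [8], and fluted logic translates directly into NRL (Section 5.2). This gives the lower bound. ∎

### 4.5 Necessity of the Condition

Suppose that satisfiability of $\mathrm{NRL}(\mathcal Q)$ is decidable. Let $Q\in\mathcal Q$ have $k$ coordinates, and let $P_1,\dots,P_k$ be unary symbols.

**The box problem is decidable.** Counting expresses finite upper and lower bounds on $|P_i|$. A fresh binary symbol can make $P_i$ infinite, by describing an injection of $P_i$ into a proper subset of itself. So $Q$ meets a box exactly when $Q(P_1,\dots,P_k)$ is satisfiable together with the corresponding bounds.

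**The quantifier is closed.** Suppose that closedness fails at $u\notin Q$. With a fresh unary symbol $U$, form the sentence

$$Q(P_1,\dots,P_k)\ \wedge\bigwedge_{u_i<\infty}\mathsf{card}^{=u_i}P_i\ \wedge\bigwedge_{u_i=\infty}\forall(U\Rightarrow P_i). \tag{5}$$

If $U$ were infinite, the vector of sizes of the $P_i$ would be $u$. Hence (5) forces $U$ to be finite. Conversely, $Q$ has vectors that agree with the finite entries of $u$ and are arbitrarily large elsewhere. So in an infinite domain, (5) can be satisfied with any given finite $U$.

We now encode Diophantine equations, a technique used for finite satisfiability in [5, 9]. By Matiyasevich's theorem [10], solvability over $\mathbb N$ is undecidable for systems of equations $x=1$, $x+y=z$ and $xy=z$. We may assume that the variables within each equation are distinct.

Represent the variables by disjoint sets $A_x\subseteq U$. Counting expresses $x=1$. A bijection between $A_x\cup A_y$ and $A_z$ expresses $x+y=z$.

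For $xy=z$, take a fresh relation $f\subseteq A_x\times A_z$ in which each element of $A_z$ has exactly one predecessor. With a fresh symbol $m:\mathrm{Pre}_3$, add
$$
\begin{aligned}
&\forall\forall\forall\,(m\Rightarrow f@12\wedge A_y@3),\\
&\forall\forall\,(f\Rightarrow\mathsf{card}^{=1}m),\\
&\forall\forall\,(A_x@1\wedge A_y@2\Rightarrow\mathsf{card}^{=1}\widetilde m).
\end{aligned}
$$
For each $a\in A_x$, these sentences make $m(a,\cdot,\cdot)$ a bijection from the $f$-successors of $a$ to $A_y$. For finite sets, such $f$ and $m$ exist exactly when $|A_x|\,|A_y|=|A_z|$.

Together with (5), the encoding is satisfiable exactly when the system has a solution in $\mathbb N$. This contradicts decidability and completes the proof of Theorem 3. ∎

Without (5), the encoding is an NRL sentence that has a finite model exactly when the system is solvable. Finite satisfiability of NRL is therefore undecidable, already at arity three.

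## 5 Applications of Nested Role Logic

### 5.1 Static Analysis

The analysis of [1, Section 5.1] translates statements into formulas over old, new and intermediate copies of the predicates. It checks that $S_1$ refines $S_2$ by testing $[\![S_1]\!]\wedge\neg[\![S_2]\!]$ for unsatisfiability. The formula $[\![S_2]\!]$ must use no intermediate copies.

We may now allow predicates of any scheme, with assignments $r:=F$ in which $r$ and the NRL formula $F$ have the same scheme. The assignment translates to $\forall\cdots\forall(r\Leftrightarrow\mathrm{old}(F))$, conjoined with sentences that keep the other predicates unchanged. Under the same restriction on $S_2$, Theorem 2 decides refinement.

By Theorem 3, tame quantifiers may also be used, provided that they occur positively and unnested in the tested sentence. The test ranges over all countable states, so a counterexample may be infinite.

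### 5.2 Encoding Two-Variable and Fluted Logics

An $RL^2$ formula becomes an NRL formula of binary scheme if we read a unary symbol $A$ as $A@2$, and $\mathsf{card}^{\ge k}F$ as $(\mathsf{card}^{\ge k}F)@2$.

For $C^2$, place $x$ and $y$ in positions 1 and 2. Translate $\exists^{\ge k}y\,F$ as $(\mathsf{card}^{\ge k}F)@1$, and $\exists^{\ge k}x\,F$ as $(\mathsf{card}^{\ge k}\widetilde F)@2$. Atoms are obtained by selection, swap and prime. This translation is linear and needs no new symbols.

For fluted logic with counting, give each $n$-ary symbol the scheme $\mathrm{Int}_n$. Every suffix of $[n]$ is a face whose scheme is again an interval scheme, so every fluted atom is available. Arbitrary $C^2$ formulas may be used on the binary faces.

### 5.3 Encoding Ordered Logic with Swap

The *prefix fragment* of NRL uses only the schemes $\mathrm{Pre}_n$. Restrictions of these schemes are again of this form. The fragment therefore needs no declarations other than arities, and it has swap and equality at every arity from two upwards.

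**Corollary 11.** *Satisfiability is decidable for the algebra of relations of arbitrary arity with the following operations:*

- *complement, and intersection of relations of equal arity;*
- *intersection with a unary relation in the last coordinate;*
- *swap of the last two coordinates, and restriction to tuples in which they are equal;*
- *projection of the last coordinate, with any counting threshold.*

*Proof.* Each operation is expressible in the prefix fragment, so Theorem 2 applies. ∎

Without counting, this is Jaakkola's algebra $\mathrm{GRA}(s,E,\neg,C,\cap,\exists)$ [6]. The selections of the prefix fragment cannot be extended.

**Proposition 12.** *Let $E\subseteq[n]$ not be a face of $\mathrm{Pre}_n$. If the prefix fragment is extended by $F@E:\mathrm{Pre}_n$ for $F:\mathrm{Pre}_{|E|}$, then satisfiability is undecidable.*

*Proof.* Let $j\ge0$ be largest with $[j]\subseteq E$. Then $E$ has at least two further elements. Let $p<q$ be the least two, so that $j+1<p$.

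Regard a formula of scheme $\mathrm{Pre}_{j+2}$ as a binary relation with parameters in the positions $[j]$. The faces of $\mathrm{Pre}_n$ let us apply it to the positions $(j+1,p)$ and $(j+1,q)$. The selection $@[j+2]$ followed by the new selection applies it to $(p,q)$. Swap and prime supply inverses and diagonals.

Quantify position $p$ existentially and all other positions universally. In this way we obtain an equisatisfiable translation of every sentence $\forall x\exists y\forall z\,\varphi$, with $\varphi$ quantifier-free over binary predicates. Satisfiability of these sentences is undecidable [11]. ∎

## 6 Related Work

The closest results on counting with many variables are those of Pratt-Hartmann [3] and Kojelis [5]. Case 2 of Lemma 10, including the symbols $q_\pi$, adapts the variable reduction used in those papers and in [8].

For the adjacent fragment with counting, Kojelis proves that finite satisfiability is undecidable with three variables and that satisfiability is undecidable with four. He also states, as a claim, that satisfiability with three variables is decidable. A predicate used as both $r(x,y,z)$ and $r(z,y,x)$ has our scheme $\mathrm{Pre}_3$ once its middle argument is written first. We therefore claim no priority for that first-order ternary case. NRL is not claimed to contain the whole adjacent fragment.

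Condition (S3) is an ordered form of the nest-point characterization of $\beta$-acyclic hypergraphs [12]. The division of a model into exceptional elements, their witnesses and repeatable elements comes from the kings and court of Grädel, Kolaitis and Vardi [13] and from the treatment of $C^2$ in [2]. The pigeonhole argument (1) is standard. Kopczyński and Tan [14] analyse $C^2$ through graphs with prescribed degrees and obtain semilinear spectra. Proposition 6 instead permits arbitrary tame sets of degrees, and its conclusion has the same form as its hypothesis.

Two-variable logic with unrestricted equicardinality quantifiers is undecidable [15]. Its finite satisfiability problem is also undecidable with local percentage constraints [9]. Decidable two-variable logics with local Presburger constraints have been obtained by restricting quantification, for example by guards or to outgoing edges [16, 17].

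Periodic counting is decidable for two variables [18] and for fluted logic [5]. It expresses finiteness and so is not closed. Those results are therefore incomparable with ours, and by Theorem 3 they cannot be extended to NRL.

## 7 Conclusions

The decidability of $RL^2$ extends to predicates of every arity when the selected groups of arguments are nested and swaps respect the schemes. Over countable structures, the cardinality quantifiers that can be added positively and without nesting are exactly the closed ones with a decidable box problem. We have not determined the exact complexity at each fixed arity.

## References

1. V. Kuncak, M. Rinard. On role logic. MIT CSAIL Technical Report 925, 2003; arXiv, 2004.
2. E. Grädel, M. Otto, E. Rosen. Two-variable logic with counting is decidable. LICS 1997.
3. I. Pratt-Hartmann. Fluted logic with counting. ICALP 2021.
4. B. Bednarczyk, D. Kojelis, I. Pratt-Hartmann. The adjacent fragment and Quine's limits of decision. *J. Logic and Computation* 35(6), 2025.
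5. D. Kojelis. On homogeneous models of fluted languages. CSL 2025; arXiv:2411.19084.
6. R. Jaakkola. Ordered fragments of first-order logic. MFCS 2021.
7. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Trans. Computation Theory* 8, 2016.
8. I. Pratt-Hartmann, W. Szwast, L. Tendera. The fluted fragment revisited. *J. Symbolic Logic* 84, 2019.
9. B. Bednarczyk, M. Orłowska, A. Pacanowska, T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. FSTTCS 2021.
10. Yu. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.
11. A. Kahr, E. Moore, H. Wang. Entscheidungsproblem reduced to the ∀∃∀ case. *Proc. National Academy of Sciences* 48, 1962.
12. A. Brouwer, A. Kolen. A super-balanced hypergraph has a nest point. Mathematisch Centrum report, 1980.
13. E. Grädel, P. Kolaitis, M. Vardi. On the decision problem for two-variable first-order logic. *Bull. Symbolic Logic* 3, 1997.
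14. E. Kopczyński, T. Tan. Regular graphs and the spectra of two-variable logic with counting. arXiv:1304.0829.
15. E. Grädel, M. Otto, E. Rosen. Undecidability results on two-variable logics. *Archive for Mathematical Logic* 38, 1999.
16. C.-H. Lu, T. Tan. On two-variable guarded fragment logic with expressive local Presburger constraints. arXiv:2206.13731.
17. M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108.
18. M. Benedikt, E. Kostylev, T. Tan. Two variable logic with ultimately periodic counting. arXiv:2006.01193.
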